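# Optimal Complexity of Stochastic Equality-Constrained Optimization for All Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many samples are needed to solve a nonconvex stochastic equality-constrained problem for every right-hand side in a $d$-dimensional ball. Under mean-squared smoothness and strong LICQ, we give a method that returns an $\epsilon$-KKT point for all of them with high probability. It uses $\tilde{\mathcal O}(\epsilon^{-3})$ oracle calls for $d\le2$, $\tilde{\mathcal O}(\epsilon^{-7/2})$ for $d=3$, and $\tilde{\mathcal O}(\epsilon^{-d})$ for $d\ge4$. We prove that these bounds are optimal up to logarithms for every $d\ge2$. The last lower bound holds even with exact oracles, so from four parameters on, noise costs only logarithmic factors. We also determine the complexity for sums of $N\le\epsilon^{-4}$ terms: the usual factor $\sqrt N$ becomes $N^{1/4}$ for $d=3$ and disappears for $d\ge4$. The method moves the right-hand side along a branching random walk built from entropic optimal transport, so that each large batch is shared by many descendants.

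## 1 Introduction

This paper concerns the family of nonconvex problems

$$\min_{x\in\mathbb R^n}\ f(x):=\mathbb E_\xi[F(x;\xi)]\quad\text{s.t.}\quad c(x):=\mathbb E_\xi[C(x;\xi)]=b,\qquad b\in B.\tag{1.1}$$

Here $c$ takes values in $\mathbb R^m$, and $B$ is the unit ball of a $d$-dimensional subspace of $\mathbb R^m$, which we identify with $\mathbb R^d$. The dimensions $n$ and $m$ are arbitrary. The vector $b$ may hold budgets, risk levels or fairness targets, which a user often wants to choose after seeing their consequences.

For a single right-hand side, much is known. Li et al. [15] and Alacaoglu and Wright [1] reach an $\epsilon$-KKT point with $\tilde{\mathcal O}(\epsilon^{-5})$ samples. The exact penalty method of Cui, Shi, Wang and Xiao [8] needs $\mathcal O(\epsilon^{-3})$ stochastic gradients and $\mathcal O(\epsilon^{-5})$ constraint values, or $\mathcal O(N+N^{4/5}\epsilon^{-2})$ evaluations for sums of $N$ terms. Shi and Wang [21] obtain similar stochastic bounds with inequality constraints. In [9], the authors of [8] reduce all three counts to $\mathcal O(\epsilon^{-3})$ when the Hessians are Lipschitz. This is the optimal order for unconstrained problems [3].

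Two features of the method in [8] suggest looking at the whole family. Its exactness threshold depends only on uniform bounds, so one penalty parameter serves every $b$. Moreover, its three estimators approximate $\nabla f$, $c$ and $\nabla c$, none of which involves $b$. A sample drawn for one right-hand side is therefore a sample for all of them. *How much more does it cost to solve (1.1) for every $b$ than for one?*

The closest work concerns solution paths of convex problems. Giesen et al. [14] and Ndiaye et al. [19] bound the number of grid points, and Liu and Grigas [16] follow the path by differential equations. Dong, Grigas and Gupta [11] learn multi-parameter solution maps of strongly convex problems by stochastic gradients. Pan et al. [20] study the memory needed for warm starts. For deterministic multiobjective problems, Cristofari et al. [7] bound the cost of reconstructing a Pareto front. We know of no published bound for (1.1) better than the $\mathcal O(\epsilon^{-3-d})$ obtained by running [9] at each point of an $\epsilon$-net.

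Good warm starts alone do not lead to the optimal rate. The recursive estimators in [8, 9] spend at least order $\epsilon^{-1}$ samples per step. Even a continuation method needing just one such step per net point would cost $\epsilon^{-d-1}$. For $d\ge3$ the true complexity is polynomially smaller.

### 1.1 Contributions

We propose a branching continuation method and prove matching lower bounds for $d\ge2$. Table 1 summarizes the results.

- **Fully-stochastic case.** The whole family costs $\tilde{\mathcal O}(\epsilon^{-\max\{3,\,2+d/2,\,d\}})$ oracle calls. For $K$ prescribed right-hand sides with $\epsilon^{-d/2}\le K\le\epsilon^{-d}$ and $d\ge2$, the worst-case complexity is $\tilde\Theta(\epsilon^{-2-d/2}+K^{1-4/d}\epsilon^{-4})$.
- **Semi-stochastic case.** The same bounds hold for objective gradients. They cannot be improved even when the constraints are known and linear.
- **Finite-sum case.** The whole family costs $\tilde{\mathcal O}(N+\sqrt N\epsilon^{-2}+N^{1-d/4}\epsilon^{-d}+\epsilon^{-d})$ component evaluations. This is optimal up to logarithms for $d\ge2$ and $N\le\epsilon^{-4}$.

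| Setting | One run per net point | Ours, $d\le2$ | Ours, $d=3$ | Ours, $d\ge4$ |
|---|---|---|---|---|
| Stochastic | $\epsilon^{-5-d}$ [8], $\epsilon^{-3-d}$ [9] | $\epsilon^{-3}$ | $\epsilon^{-7/2}$ | $\epsilon^{-d}$ |
| Finite sum, $N\le\epsilon^{-4}$ | $N^{4/5}\epsilon^{-2-d}$ [8] | $N^{1/2}\epsilon^{-2}$ | $N^{1/4}\epsilon^{-3}$ | $\epsilon^{-d}$ |

Table 1: Total oracle complexity for all $b\in B$, without logarithmic factors. Remark 1.1 compares the assumptions.

### 1.2 Notation and preliminaries

Vectors carry the Euclidean norm. Write

$$h=(\nabla f,c,\nabla c),\qquad H(\cdot;\xi)=(\nabla F,C,\nabla C)(\cdot;\xi),$$

where $\nabla c\in\mathbb R^{n\times m}$. These triples are normed as vectors. An *oracle call* evaluates $H$ at one point for one sample, so our bounds apply to each of the three counts in [8]. Samples are observed only through calls. They may be reused, and every evaluation is counted. For a positive integer $i$, let $\langle i\rangle$ be the largest power of two dividing $i$.

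**Definition 1.1.** A point $x$ is an *$\epsilon$-KKT point for $b$* if $\|c(x)-b\|\le\epsilon$ and $\|\nabla f(x)+\nabla c(x)\lambda\|\le\epsilon$ for some $\lambda$. An *$\epsilon$-KKT map* on $S\subseteq B$ assigns such a point to every $b\in S$, without further oracle calls.

Let $x_0$ be the starting point, which need not be feasible, and let $D$ be the convex hull of $B\cup\{c(x_0)\}$.

**Assumption 1.1.** There are $M,r,\Delta,G,\nu>0$ such that $\|c(x_0)\|\le M$ and, on $X:=\{x:\operatorname{dist}(c(x),D)\le r\}$,

$$f(x)\ge f(x_0)-\Delta,\qquad\|\nabla f(x)\|\le G,\qquad\nabla c(x)^\top\nabla c(x)\succeq\nu^2I.$$

**Assumption 1.2.** There are $\sigma\ge0$ and $L>0$ such that, for all $x,y$, we have $\mathbb E[H(x;\xi)]=h(x)$ and

$$\mathbb E\|H(x;\xi)-h(x)\|^2\le\sigma^2,\qquad\mathbb E\|H(x;\xi)-H(y;\xi)\|^2\le L^2\|x-y\|^2.$$

In particular, $h$ is $L$-Lipschitz and $\nabla c$ has operator norm at most $L$.

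**Remark 1.1.** Assumption 1.2 combines Assumptions 1.2 and 1.3 of [8], with the Frobenius norm on Jacobians. As in [9], strong LICQ is required of the true Jacobian on a region, whereas [8] requires it of the estimated Jacobians at the outer iterates. We do not need the Lipschitz Hessians of [9].

Throughout, $\epsilon,\delta\in(0,1/2]$, and $\tau$ is the least power of two that is at least $\max\{1,\sigma/\epsilon\}$. A *constant* depends only on $d,L,M,r,\Delta,G,\nu$. The notation $\tilde{\mathcal O}$ hides constants and a power of $\log(\tau/(\epsilon\delta))$ that depends on $d$.

### 1.3 Outline

Section 2 describes the branching method, and Section 3 gives the solver that it calls. Section 4 proves the upper bound. Section 5 treats the other oracle settings, Section 6 gives the lower bounds, and Section 7 concludes. Three proofs are placed in the appendix.

## 2 A branching continuation method for families of right-hand sides

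Suppose we hold an approximate KKT point for $b$ with multiplier $\lambda$, and we move to a nearby right-hand side $b'$. The objective changes by $-\lambda^\top(b'-b)+\mathcal O(\|b'-b\|^2)$. If $b'-b$ has nearly zero mean, only the quadratic term matters on average. A random walk can therefore spread over distance $\sqrt t$ with about $t\epsilon^{-2}$ optimization steps.

We let such a walk branch, so that about $t^{-d/2}$ particles perform its last $t\epsilon^{-2}$ steps. Most particles then stay close to an ancestor and can reuse its estimates. Particles that become expensive are discarded. The right-hand sides that they miss may form an irregular set, so we need a walk with these properties on an arbitrary finite set.

Let $S\subset B$ be finite and nonempty, let $\mu$ be uniform on $S$, and let $Y$ be a standard Gaussian vector in $\mathbb R^d$. For $t\in(0,1]$, define

$$\pi(b\mid y)=\frac{\exp(w_b+y^\top b/t)}{\sum_{b'\in S}\exp(w_{b'}+y^\top b'/t)},\qquad\text{with weights such that }\ \mathbb E[\pi(b\mid Y)]=\mu(b).\tag{2.1}$$

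This specifies a joint law of $(Y,b)$. The kernel $P_t(b,\cdot)$ draws $Y$ from its conditional law given $b$, and then draws $b'\sim\pi(\cdot\mid Y)$. Computing it requires no oracle calls.

This kernel is the Gibbs sampler of an entropic optimal transport plan. It is studied by Deb et al. [10] and by Capdeville, Kim and Pal [5] as an approximation of a diffusion. We need the following bounds, which are uniform in $S$ and are proved in Appendix A.

**Lemma 2.1.** *Weights satisfying (2.1) exist, and $P_t$ preserves $\mu$. Let $b\sim\mu$.*

*(i) If $b'\sim P_t(b,\cdot)$, then $\mathbb E\|\mathbb E[b'-b\mid b]\|\le\sqrt d\,t$ and $\mathbb E\|b'-b\|^2\le2\sqrt d\,t$.*

*(ii) There is $M_1\ge1$, depending only on $d$, with the following property. If a kernel $P$ preserves $\mu$ and $b''\sim(P_tP)(b,\cdot)$, then for all $a>0$,*

$$\mathbb P\left(\frac{(P_tP)(b,b'')}{\mu(b'')}>a\,t^{-d/2}\right)\le M_1a^{-1/(3d)}.$$

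The method receives a set of $K$ right-hand sides, where $2\le K\le(5/\epsilon)^d$. Put

$$J=\lceil(2/d)\log_2K\rceil,\qquad t_j=2^{j-J}\quad(0\le j\le J).\tag{2.2}$$

Then $K\le t_0^{-d/2}\le2^{d/2}K$ and $2^J\le50\epsilon^{-2}$. These quantities stay fixed while the set $S$ of unsolved right-hand sides shrinks.

A *particle* starts at $x_0$ and performs *moves* $i=0,1,\dots$ with targets

$$b_0\sim\mu,\qquad b_i\sim P_{t_0\langle i\rangle}(b_{i-1},\cdot)\quad(1\le i<2^J).\tag{2.3}$$

Move $i$ solves (1.1) approximately for $b_i$ by Algorithm 3.1, which takes a number of short *steps*. Steps are numbered $1,2,\dots$ along the particle's entire history. A copy of a particle inherits this history and then uses fresh randomness.

**Algorithm 2.1** Branching continuation

**Input:** A set $S$ of $K$ right-hand sides, an integer $R$, population sizes $n_J,\dots,n_0$ with each dividing the next, and powers of two $k_J,\dots,k_0$.

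Repeat the following round $R$ times, or until $S$ is empty.

- **Step (a):** Form $\mu$ and the kernels for the current $S$. Draw $T$ uniformly from $\{0,\dots,2^J-1\}$. Set $T_j=2^j\lfloor T/2^j\rfloor$ for $0\le j\le J$, and $T_{-1}=T+1$. Create $n_J$ independent particles.
- **Step (b):** For $j=J,\dots,0$, run *generation $j$*. If $j<J$, first replace each surviving particle by $n_j/n_{j+1}$ copies. Each particle then performs the moves $i$ with $T_j\le i<T_{j-1}$, if there are any. It is discarded as soon as it is about to take a step whose number is a multiple of $k_j$.
- **Step (c):** For each survivor, store its point as $x(b)$, where $b$ is its last target, and delete $b$ from $S$.

Copying and discarding particles is a classical device; see Aldous and Vazirani [2]. The random final time $T$ prevents an instance from concentrating the work in the last generations, where the population is largest.

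## 3 A dyadic variance-reduced algorithm for continuation subproblems

Let $s=\kappa\epsilon$, where $\kappa$ is a small constant fixed in Lemma 3.1. A particle holds a point $x$, a current right-hand side $b$, and an estimate $\hat h=(\hat g,\hat c,\hat A)$ of $h(x)$. Initially $x=x_0$ and $b=\hat c$.

Let $\hat u$ be the projection of $\hat g$ onto the null space of $\hat A^\top$. Given $b^+$ with $\|b^+-b\|\le s$ and $e\in\{0,\hat u/\|\hat u\|\}$, a step replaces $(x,b)$ by $(x^+,b^+)$, where

$$x^+=x-se+\hat A(\hat A^\top\hat A)^{-1}(b^+-\hat c).\tag{3.1}$$

This is the tangential and normal decomposition in [8, (2.3)], with the tangential part normalized. If the inverse does not exist, the method stops and reports failure.

**Algorithm 3.1** Move from $b$ to the target $\bar b$

1. Take $q=\max\{1,\lceil\|\bar b-b\|/s\rceil\}$ steps with $e=0$, advancing the right-hand side to $\bar b$ in equal increments.
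2. While $\|\hat u\|>\epsilon/2$, take a step with $b^+=\bar b$ and $e=\hat u/\|\hat u\|$.

The estimate is updated after every step. If $x^l$ is the point after step $l$, with $x^0=x_0$, we set

$$\hat h^l=\begin{cases}\operatorname{Est}[h(x^l)],&l\equiv0\pmod\tau,\\[2pt] \hat h^{l-\langle l\rangle}+\operatorname{Est}[h(x^l)-h(x^{l-\langle l\rangle})],&\text{otherwise}.\end{cases}\tag{3.2}$$

This is a binary-tree form of SPIDER [13], similar to the estimators in [4, 22]. Its batch sizes will depend only on the step number. The law of a particle's history is therefore unaffected by when it branches.

For $\operatorname{Est}$ we use the geometric median of means [18, Section 4.1]. For random vectors with variance at most $v^2$, this estimator uses $\mathcal O((1+v^2/\eta^2)\log(1/\delta'))$ independent samples and has error at most $\eta$ with probability at least $1-\delta'$, in any dimension. We take

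$$\eta=s/(1+\log_2\tau),\qquad M_0=1+8/\nu.$$

In the first case of (3.2), we apply it to fresh samples of $H(x^l;\xi)$ with $v=\sigma$. In the second, we apply it to fresh samples of $H(x^l;\xi)-H(x^{l-\langle l\rangle};\xi)$ with $v=LM_0s\langle l\rangle$.

For the analysis, define the *ideal process* by replacing every output of $\operatorname{Est}$ whose error exceeds $\eta$ by the exact value. Each $\hat h^l$ is a sum of at most $1+\log_2\tau$ outputs. Hence in the ideal process

$$\|\hat h^l-h(x^l)\|\le s\quad\text{for all }l.\tag{3.3}$$

We measure progress by the Lagrangian with the least-squares multiplier,

$$\Psi(x,b)=f(x)+\lambda(x)^\top(c(x)-b),\qquad\lambda(x)=-\nabla c(x)^\dagger\nabla f(x).$$

This is Fletcher's merit function, used in [9], without its quadratic term. The next lemma is proved in Appendix B.

**Lemma 3.1.** *Under Assumptions 1.1 and 1.2, there are constants $\kappa\in(0,1/4]$ and $M_2$ for which the ideal process has the following properties.*

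*(i) At all times $x\in X$ and $\|c(x)-b\|\le2s$. Every step has length at most $M_0s$.*

*(ii) Every move ends, at a point that is $\epsilon$-KKT for all right-hand sides within $\epsilon/2$ of its target.*

*(iii) If a move from $(x,b)$ to $(\bar x,\bar b)$ takes $z$ steps, then*

$$s^2z\le\Psi(x,b)-\Psi(\bar x,\bar b)-\lambda(x)^\top(\bar b-b)+M_2\big(\|\bar b-b\|^2+s^2\big).\tag{3.4}$$

By (i), the variance bounds given to $\operatorname{Est}$ are valid in the ideal process. Each output is thus replaced with conditional probability at most $\delta'$.

**Lemma 3.2.** *There is $A=\mathcal O((1+\log\tau)^2\log(1/\delta'))$ such that $\hat h^0$ costs at most $A\tau^2$ oracle calls. If $k$ is a power of two, any run of consecutive steps whose numbers avoid the multiples of $k$ costs at most $2Ak\min\{k,\tau\}$ calls.*

*Proof.* By the choices of $v$ and $\eta$, and since $\sigma\le\tau\epsilon$, step $l$ costs at most $A\min\{\langle l\rangle,\tau\}^2$ calls. The initial estimate costs at most $A\tau^2$. Between consecutive multiples of $k$, exactly $k/2^{p+1}$ numbers satisfy $\langle l\rangle=2^p$, for each $2^p<k$. The run therefore costs at most

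$$\frac{Ak}{2}\sum_{2^p<k}\min\{2^p,\tau^22^{-p}\}\le2Ak\min\{k,\tau\}.\qquad\square$$

## 4 Complexity analysis for the continuation method

Fix the set $S$ at the start of a round. The *reference particle* performs all $2^J$ moves (2.3) in the ideal process and is never discarded. It is independent of $T$.

**Lemma 4.1.** *The total number $Z$ of steps of the reference particle satisfies $\mathbb EZ\le M_3J\epsilon^{-2}$ for a constant $M_3$.*

*Proof.* Sum (3.4) over all moves. On $X$ we have $\|\lambda(x)\|\le G/\nu$, so the terms in $\Psi$ telescope to at most $\Delta+4sG/\nu$. Move $0$ changes the right-hand side by at most $M+2$, so its other terms are bounded by a constant.

For $i\ge1$, the multiplier at the start of move $i$ is determined before $b_i$ is drawn, and $b_{i-1}\sim\mu$. By Lemma 2.1(i), the last two terms of (3.4) have expectation at most

$$(G/\nu+2M_2)\sqrt d\,t_0\langle i\rangle+M_2s^2.$$

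Finally, $\sum_{i=1}^{2^J-1}t_0\langle i\rangle=J/2$ and $2^Js^2\le50\kappa^2$. Hence $s^2\,\mathbb EZ=\mathcal O(J)$. $\square$

We now fix the parameters. Let $k_j\ge1$ be the least power of two that is at least $4M_3J(J+1)t_j\epsilon^{-2}$, and put

$$\begin{gathered}n_j=\big\lceil2^{d/2}(4M_1J)^{3d}\big\rceil\,2^{\lceil(J-j)d/2\rceil},\\ R=\lceil2(J+2)\log(2K/\delta)\rceil,\qquad\delta'=\frac{\delta}{2R\sum_jn_jk_j}.\end{gathered}\tag{4.1}$$

Thus $n_j=\tilde{\mathcal O}(t_j^{-d/2})$, $k_j=\tilde{\mathcal O}(t_j\epsilon^{-2})$ and $n_0\ge K$. The next lemma uses the second moment method on trees; see [17, Chapter 5].

**Lemma 4.2.** *In the ideal process, a round deletes at least $|S|/(2(J+2))$ elements of $S$ in expectation.*

*Proof.* We first show that a single particle is likely to survive and to end at a well-spread target.

The moves of generation $j$ lie in the dyadic block of length $2^j$ that contains $T$. This block is uniform among $1/t_j$ blocks and is independent of the reference particle. At most $Z/k_j$ blocks contain a step whose number is a multiple of $k_j$. The discarding rule of generation $j$ therefore applies to the reference particle with probability at most

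$$t_j\,\mathbb EZ/k_j\le\frac1{4(J+1)}.\tag{4.2}$$

For $0\le j<J$, define

$$\varrho_j(b)=\frac{\mathbb P(b_T=b\mid T,\ b_0,\dots,b_{T_j-1})}{\mu(b)}.$$

If $T_j=0$, then $\varrho_j\equiv1$. Otherwise, move $T_j$ uses a kernel $P_t$ with $t\ge t_j$, and all later kernels preserve $\mu$. Since $n_{j+1}\ge(4M_1J)^{3d}t_j^{-d/2}$, Lemma 2.1(ii) gives

$$\mathbb P\big(\varrho_j(b_T)>n_{j+1}\big)\le\frac1{4J}.\tag{4.3}$$

Call a history up to move $T$ *good* if no discarding rule applies to it and $\varrho_j(b_T)\le n_{j+1}$ for all $j<J$. By (4.2) and (4.3), it is good with probability at least $1/2$.

Now condition on $T$, and grow the whole tree without discarding any particle. Each of its $n_0$ leaves has a history distributed as that of the reference particle up to move $T$. Fix $b\in S$, and let $U_b$ count the good leaves with last target $b$. Then

$$\mathbb EU_b=n_0\mu(b)g_b,\qquad g_b:=\mathbb P(\text{good}\mid T,\ b_T=b).$$

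Condition further on the history of one leaf, and suppose that it is good and ends at $b$. We count the other leaves that end at $b$.

- Leaves descending from other initial particles contribute at most $n_0\mu(b)$ in expectation.
- For each $j<J$, at most $n_0/n_{j+1}$ leaves have their last common ancestor with the given leaf in generation $j+1$. They share its targets before move $T_j$ and continue independently of it. Each ends at $b$ with probability $\varrho_j(b)\mu(b)\le n_{j+1}\mu(b)$. Together they contribute at most $n_0\mu(b)$.

The given leaf itself contributes $1\le n_0\mu(b)$. Hence $\mathbb EU_b^2\le(J+2)n_0\mu(b)\,\mathbb EU_b$, and the Cauchy–Schwarz inequality yields

$$\mathbb P(U_b>0\mid T)\ge\frac{g_b}{J+2}.$$

A good leaf survives when the discarding rules are enforced, so $U_b>0$ implies that $b$ is deleted. Averaging over $T$ and $b\sim\mu$ proves the lemma. $\square$

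**Theorem 4.1.** *Let Assumptions 1.1 and 1.2 hold, and let $S\subset B$ have $K$ elements, where $2\le K\le(5/\epsilon)^d$. With the parameters above, Algorithm 2.1 always makes at most*

$$\tilde{\mathcal O}\big(\tau^2+\tau\epsilon^{-2}+\tau^{2-d/2}\epsilon^{-d}+K^{1-4/d}\epsilon^{-4}\big)\tag{4.4}$$

*oracle calls. With probability at least $1-\delta$, it returns an $\epsilon$-KKT map on $S$. An $\epsilon$-KKT map on all of $B$ is obtained with the same probability from*

$$\tilde{\mathcal O}\big(\tau^2+\tau\epsilon^{-2}+\tau^{2-d/2}\epsilon^{-d}+\epsilon^{-d}\big)\tag{4.5}$$

*calls. For fixed $\sigma>0$, this is $\tilde{\mathcal O}(\epsilon^{-\max\{3,\,2+d/2,\,d\}})$.*

*Proof.* By Lemma 4.2, the expected number of elements left after $R$ rounds of the ideal process is at most $K\exp(-R/(2J+4))\le\delta/2$.

A particle takes fewer than $k_j$ steps in generation $j$. Including the initial estimates, $\operatorname{Est}$ is therefore used at most $R\sum_jn_jk_j$ times. By (4.1), the actual and ideal processes coincide with probability at least $1-\delta/2$. Lemma 3.1(ii) now gives the success probability.

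By Lemma 3.2, the number of calls is at most

$$RA\Big(n_J\tau^2+2\sum_{j=0}^Jn_jk_j\min\{k_j,\tau\}\Big)=\tilde{\mathcal O}\Big(\tau^2+\max_{t_0\le t\le1}t^{1-d/2}\epsilon^{-2}\min\{t\epsilon^{-2},\tau\}\Big).$$

The function being maximized is a power of $t$ on each side of $\tau\epsilon^2$. Its maximum is thus attained at $t=1$, $t=\tau\epsilon^2$ or $t=t_0$. Its values there are bounded, up to constants, by the last three terms of (4.4), respectively.

For (4.5), let $S$ be a maximal $\epsilon/2$-separated subset of $B$. Then $(2/\epsilon)^d\le K\le(5/\epsilon)^d$, so $K^{1-4/d}\epsilon^{-4}=\mathcal O(\epsilon^{-d})$. Assign to each $b\in B$ the point stored for a nearest element of $S$, and apply Lemma 3.1(ii). $\square$

## 5 Extensions to semi-stochastic, finite-sum and deterministic cases

### 5.1 Semi-stochastic case

When $c$ and $\nabla c$ are available exactly, we evaluate them at each visited point and apply (3.2) only to $\nabla f$. Since (3.3) still holds, (4.4) and (4.5) bound the number of stochastic objective gradients. The number of constraint evaluations is at most

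$$R\sum_jn_jk_j=\tilde{\mathcal O}(\epsilon^{-2}+\epsilon^{-d}).$$

### 5.2 Finite-sum case

Let $\xi$ be uniform on $\{1,\dots,N\}$, and let the algorithm choose the index in each call. We drop the variance bound from Assumption 1.2. What remains follows from [8, Assumption 5.2].

**Theorem 5.1.** *In this setting, an $\epsilon$-KKT map on $B$ can be found with probability at least $1-\delta$ using*

$$\tilde{\mathcal O}\big(N+\sqrt N\epsilon^{-2}+N^{1-d/4}\epsilon^{-d}+\epsilon^{-d}\big)$$

*component evaluations.*

*Proof.* Redefine $\tau$ as the least power of two that is at least $\sqrt N$. In the first case of (3.2), compute $h(x^l)$ exactly with $N\le\tau^2$ calls. This was the only place where the variance bound was used. All the lemmas remain valid, and (4.5) gives the result. $\square$

### 5.3 Deterministic case

For $\sigma=0$ we have $\tau=1$, and (4.5) becomes $\tilde{\mathcal O}(\epsilon^{-2}+\epsilon^{-d})$. This serves as the benchmark for the cost of noise. Up to logarithms, a fixed noise level multiplies the bound by $\epsilon^{-1}$ for $d\le2$, by $\epsilon^{-1/2}$ for $d=3$, and by $1$ for $d\ge4$.

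## 6 Lower bounds

The upper bound pays about $k^2$ samples for each of $(k\epsilon^2)^{-d/2}$ groups of right-hand sides, for $1\le k\le\tau$. We construct instances that force this payment.

Fix a smooth function $\vartheta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[3,\infty)$. Let $k\ge1$ and $\omega=\sqrt k\,\epsilon$, and let $K'$ be an integer with

$$8\le K'\le(4\omega)^{-d}.\tag{6.1}$$

By a volume argument, there are $\beta_1,\dots,\beta_{K'}\in B$ at mutual distances at least $4\omega$. Let $e_0,\dots,e_{K'}$ be the standard basis of $\mathbb R^{K'+1}$, and define

$$g(w)=\sum_{j=1}^{K'}\vartheta\big(\|w-\beta_j\|^2/\omega^2\big)e_j,\qquad\chi(v)=\gamma v_0\,\vartheta(16\|v\|^2).$$

Here $\gamma\in(0,1/20]$ is an absolute constant small enough that $\|\nabla\chi\|\le1/20$. For $x=(w,z)\in\mathbb R^d\times\mathbb R^{K'+1}$, set $x_0=0$, $C(x;\xi)=w$ and

$$F(x;\xi)=\frac{4\omega^2}{\gamma}\left[\sqrt{1+\Big\|\frac z{k\epsilon}-g(w)\Big\|^2}+k\sum_{j=1}^{K'}\xi_j\,\chi\Big(\frac z{k\epsilon}-e_j\Big)\right].\tag{6.2}$$

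The $\xi_j$ are independent signs with means $\theta_j/k$, where $\theta\in\{\pm1\}^{K'}$ is hidden. The finite-sum instance consists of $N$ independent draws of (6.2).

The right-hand side $\beta_j$ pulls $z$ towards $k\epsilon e_j$, and only near that point can $\theta_j$ be observed. The following proposition is proved in Appendix C.

**Proposition 6.1.** *There are $L,G,\Delta$ depending only on $d$ such that the following holds with $M=r=\nu=1$. Suppose that a randomized algorithm makes at most $Q$ calls and, on every instance of the class, returns an $\epsilon$-KKT map on $\{\beta_1,\dots,\beta_{K'}\}$ with probability at least $1/2$. Then*

$$Q\ge k^2K'/12$$

*in each of these cases: (i) $k=1$; (ii) the stochastic setting with $k\le5\gamma\sigma/\epsilon$; (iii) the finite-sum setting with $8k^2\log(8K')\le N$.*

**Theorem 6.1.** *Let $d\ge2$, let $\epsilon$ be sufficiently small, and fix the constants as in Proposition 6.1. Any algorithm that succeeds with probability at least $1/2$ needs the following numbers of calls in the worst case, even when the constraints are known and linear.*

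*(a) For a map on $B$ with $0\le\sigma\le1$, it needs $\Omega(\tau^{2-d/2}\epsilon^{-d}+\epsilon^{-d})$.*

*(b) For a map on a suitable set of $K$ right-hand sides, with $\sigma=1$ and $\epsilon^{-d/2}\le K\le\epsilon^{-d}$, it needs $\Omega(\epsilon^{-2-d/2}+K^{1-4/d}\epsilon^{-4})$.*

*(c) For a map on $B$ in the finite-sum setting with $N\le\epsilon^{-4}$, it needs $\tilde\Omega(N^{1-d/4}\epsilon^{-d}+\epsilon^{-d})$.*

*Proof.* For (a) and (c), take $K'=\lfloor(4\omega)^{-d}\rfloor$, so that $Q=\Omega(k^{2-d/2}\epsilon^{-d})$. The choice $k=1$ gives the term $\epsilon^{-d}$. The other term follows from

$$k=\max\{1,5\gamma\sigma/\epsilon\}\quad\text{and}\quad k=\max\Big\{1,\sqrt{N/(8\log(8\epsilon^{-d}))}\Big\},$$

respectively. In each case $\omega\to0$ as $\epsilon\to0$, so (6.1) holds.

For (b), take $K'=\min\{K,\lfloor(4\omega)^{-d}\rfloor\}$ and add arbitrary points to reach $K$ right-hand sides. The choice $k=5\gamma/\epsilon$ gives $K'=\Omega(\epsilon^{-d/2})$ and the first term. The choice $k=\max\{1,5\gamma K^{-2/d}\epsilon^{-2}\}$ is at most $5\gamma/\epsilon$, and gives $K'=\Omega(K)$ and the second term. $\square$

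For $d\ge2$ and $\tau=\mathcal O(\epsilon^{-2})$, the third term of (4.4) and (4.5) dominates the first two. Theorems 4.1 and 5.1 are therefore optimal up to logarithms in the ranges of Theorem 6.1.

## 7 Conclusion

For $d\ge2$, solving a stochastic equality-constrained problem for all right-hand sides has complexity $\tilde\Theta(\epsilon^{-2-d/2}+\epsilon^{-d})$. Dimension four is the threshold at which sampling noise stops affecting the exponent, and the same threshold holds for finite sums. For $d=1$, our upper bound equals the best known single-problem rate up to logarithms, and we have not proved a separate lower bound.

The results concern oracle calls. The method uses the problem constants, and we have not optimized its logarithmic factors or the arithmetic cost of forming its kernels.

## Appendix

### A Proofs for Section 2

*Proof of Lemma 2.1.* Consider the smooth convex function

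$$w\mapsto\mathbb E\log\sum_b\exp(w_b+Y^\top b/t)-\sum_b\mu(b)w_b.$$

It is unchanged when the same number is added to all weights. Since $\mathbb EY=0$, it is at least $\max_bw_b-\sum_b\mu(b)w_b$, which is coercive on $\{\sum_bw_b=0\}$. It therefore has a minimizer, and the optimality condition is (2.1).

If $b\sim\mu$, then $b$ and $b'$ are independent given $Y$, and both have conditional law $\pi(\cdot\mid Y)$. In particular, $P_t$ preserves $\mu$.

(i) Let $\varphi$ be the Gaussian density, and let $\varphi_b(y)=\varphi(y)\pi(b\mid y)/\mu(b)$ be the density of $Y$ given $b$. Put $\zeta(y)=\sum_bb\,\pi(b\mid y)$, so that $\|\zeta\|\le1$. Differentiating (2.1) gives

$$\nabla\log\varphi_b(y)=-y+\frac{b-\zeta(y)}t,\qquad\operatorname{div}\zeta(y)=\frac1t\sum_b\|b-\zeta(y)\|^2\pi(b\mid y).\tag{A.1}$$

Both $\varphi_b$ and its gradient have Gaussian decay, so $\int\nabla\varphi_b=0$. The first identity in (A.1) then yields

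$$\mathbb E[b'-b\mid b]=\mathbb E[\zeta(Y)-b\mid b]=-t\,\mathbb E[Y\mid b].$$

The expected norm of this vector is at most $t\sqrt d$. The second identity and Gaussian integration by parts give

$$\tfrac12\mathbb E\|b'-b\|^2=\mathbb E\|b-\zeta(Y)\|^2=t\,\mathbb E[Y^\top\zeta(Y)]\le t\sqrt d.\tag{A.2}$$

(ii) We use the Gagliardo–Nirenberg–Sobolev inequality $\|\psi\|_{L^{d/(d-1)}}\le\|\nabla\psi\|_{L^1}$ for $\psi\in W^{1,1}(\mathbb R^d)$ [12, Section 5.6.1]. For $d=1$, the left side is the supremum norm. With Hölder's inequality and $\int\varphi_b=1$, it gives

$$\int\varphi_b^{1+1/d}\le\|\varphi_b\|_{L^{d/(d-1)}}\le\int\|\nabla\varphi_b\|.$$

Averaging over $b$ and using (A.1) and (A.2), we obtain

$$\mathbb E[\varphi_b(Y)^{1/d}]\le\sqrt d+d^{1/4}t^{-1/2}\le2\sqrt{d/t}.$$

Let $\alpha=1/(3d)$ and $\varrho(y,b)=\pi(b\mid y)/\mu(b)=\varphi_b(y)/\varphi(y)$. Since $\int\varphi^{1-1/(2d)}$ is finite, Hölder's inequality gives

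$$\mathbb E[\varrho(Y,b)^\alpha]\le\big(\mathbb E[\varphi_b(Y)^{1/d}]\big)^{1/3}\big(\mathbb E[\varphi(Y)^{-1/(2d)}]\big)^{2/3}\le M_1t^{-\alpha d/2}.$$

Because $P$ preserves the uniform law, $\sum_{b'}P(b',b'')=1$. Hence

$$\frac{(P_tP)(b,b'')}{\mu(b'')}=\sum_{b'}P(b',b'')\int\varrho(y,b')\varphi_b(y)\,dy$$

is an average of values of $\varrho$. Apply Jensen's inequality with the power $1+\alpha$, and sum against $\mu(b)\mu(b'')$. This yields

$$\mathbb E\left[\left(\frac{(P_tP)(b,b'')}{\mu(b'')}\right)^{\alpha}\right]\le\sum_{b'}\mu(b')\int\varrho(y,b')^{1+\alpha}\varphi(y)\,dy=\mathbb E[\varrho(Y,b)^\alpha].$$

Markov's inequality completes the proof. $\square$

### B Proofs for Section 3

*Proof of Lemma 3.1.* We assume that $s$ is below a small constant. Constants hidden in $\mathcal O(\cdot)$ in this proof do not depend on $\kappa$.

Let $u(x)=\nabla f(x)+\nabla c(x)\lambda(x)$. The maps

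$$(g,A)\mapsto-(A^\top A)^{-1}A^\top g,\qquad(g,A)\mapsto g-A(A^\top A)^{-1}A^\top g$$

are Lipschitz on the set where $\|g\|\le G+1$ and the singular values of $A$ lie in $[\nu/2,L+1]$. This follows from $U^{-1}-V^{-1}=U^{-1}(V-U)V^{-1}$, with constants independent of $n$ and $m$. By (3.3), for $x,x^+\in X$,

$$\|\hat u-u(x)\|=\mathcal O(s),\qquad\|\lambda(x^+)-\lambda(x)\|=\mathcal O(\|x^+-x\|).\tag{B.1}$$

(i) The initial right-hand side is within $s$ of $c(x_0)$, and all targets lie in $B$. By convexity, every current right-hand side is within $s$ of $D$. Hence $\|c(x)-b\|\le2s$ implies $x\in X$ when $3s\le r$.

This inequality holds initially. Suppose that it holds before a step, and put $p=x^+-x$. The singular values of $\hat A$ are at least $\nu/2$, and $\|b^+-\hat c\|\le4s$. Thus $\|p\|\le M_0s$. Since $\hat A^\top p=b^+-\hat c$, we have

$$c(x^+)-b^+=\big[c(x^+)-c(x)-\nabla c(x)^\top p\big]+(\nabla c(x)-\hat A)^\top p+(c(x)-\hat c).$$

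Its norm is at most $s+\mathcal O(s^2)\le2s$. This proves (i) by induction.

(ii) For any step,

$$\begin{aligned}\Psi(x^+,b^+)-\Psi(x,b)={}&\big[f(x^+)-f(x)+\lambda(x)^\top(c(x^+)-c(x))\big]-\lambda(x)^\top(b^+-b)\\&+(\lambda(x^+)-\lambda(x))^\top(c(x^+)-b^+).\end{aligned}$$

The last term is $\mathcal O(s^2)$ by (i) and (B.1). By smoothness and (B.1), the bracket equals $u(x)^\top p+\mathcal O(s^2)=\hat u^\top p+\mathcal O(s^2)$. Since $\hat A^\top\hat u=0$, we have $\hat u^\top p=-s\,\hat u^\top e$. Therefore, for a constant $M_4$,

$$\Psi(x^+,b^+)\le\Psi(x,b)-s\,\hat u^\top e-\lambda(x)^\top(b^+-b)+M_4s^2.\tag{B.2}$$

Choose $\kappa\le1/(2M_4+2)$. Every step in line 2 of Algorithm 3.1 then lowers $\Psi$ by at least $s\epsilon/2-M_4s^2\ge s^2$. By (i), $\Psi$ is bounded below along the process, so the loop ends.

At that point $\|u(x)\|\le\epsilon/2+\mathcal O(s)\le\epsilon$ for small $\kappa$, and $\|c(x)-\bar b\|\le2s\le\epsilon/2$. This proves (ii).

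(iii) During the $q$ steps of line 1, the multiplier stays within $\mathcal O(qs)$ of its initial value $\lambda(x)$, by (B.1). Summing (B.2) over the move gives

$$\Psi(\bar x,\bar b)\le\Psi(x,b)-\lambda(x)^\top(\bar b-b)+\mathcal O(qs\|\bar b-b\|)+M_4qs^2-(z-q)s^2.$$

Since $qs\le s+\|\bar b-b\|$, this implies (3.4). $\square$

### C Proofs for Section 6

*Proof of Proposition 6.1.* Draw $\theta$ uniformly. The objective $f$ is (6.2) with $k\xi_j$ replaced by its mean $\bar\theta_j$. In cases (i) and (ii), $\bar\theta=\theta$. In case (iii), Hoeffding's inequality shows that

$$|\bar\theta_j-\theta_j|\le1/2\quad\text{for all }j\tag{C.1}$$

fails with probability at most $2K'e^{-N/(8k^2)}\le1/4$.

*The instance belongs to the class.* Assume (C.1). Derivatives below are measured in operator norm. The summands of $g$ have disjoint supports, and $k\epsilon\ge\omega$. The map $x\mapsto z/(k\epsilon)-g(w)$ therefore has first derivative $\mathcal O(\omega^{-1})$ and second derivative $\mathcal O(\omega^{-2})$. The function $\sqrt{1+\|\cdot\|^2}$ has gradient and Hessian bounded by $1$. Hence the first term of (6.2) has gradient $\mathcal O(\omega)$ and Hessian $\mathcal O(1)$.

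The summands in the second term also have disjoint supports. For every $\xi$, that term has Hessian $\mathcal O(\omega^2k/(k\epsilon)^2)=\mathcal O(1)$ and gradient of norm at most $k\epsilon/(5\gamma)$. The variance is thus at most $\sigma^2$ in case (ii), and it is zero in case (i).

By (C.1), $\|\nabla f\|=\mathcal O(\omega)$ and $f(0)-\inf f=\mathcal O(\omega^2)$, and (6.1) implies $\omega<1$. The constraint Jacobian has orthonormal columns. All the assumptions therefore hold.

*A KKT map reveals $\theta$.* Let $(w,z)$ be an $\epsilon$-KKT point for $\beta_j$. Then $\|w-\beta_j\|\le\epsilon\le\omega$, so $g(w)=e_j$. The constraints do not involve $z$, so $\|\nabla_zf\|\le\epsilon$. With $v=z/(k\epsilon)-e_j$, this reads

$$\left\|\frac v{\sqrt{1+\|v\|^2}}+\sum_i\bar\theta_i\nabla\chi(v+e_j-e_i)\right\|\le\frac\gamma4.\tag{C.2}$$

The sum has norm at most $3/40$. Hence $\|v\|/\sqrt{1+\|v\|^2}\le1/10$, which gives $\|v\|<1/4$. The sum then equals $\bar\theta_j\gamma e_0$. By (C.1), the zeroth coordinate of (C.2) forces $\operatorname{sign}z_0=-\theta_j$.

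Stop the algorithm after $Q$ calls if (C.1) fails. Its output then determines all of $\theta$ with probability at least $\frac34\cdot\frac12\ge\frac14$.

*Each call carries little information.* A call depends on at most one coordinate $\xi_j$ of one sample, and the query point determines $j$. Reveal that coordinate to the algorithm. If it has been revealed before, it carries no information. Otherwise, given $\theta$ and the past, it is a sign with mean $\theta_j/k$. Its Kullback–Leibler divergence from a fair sign is at most its $\chi^2$-divergence, which is $k^{-2}$.

By the chain rule, the mutual information $I$ between $\theta$ and everything the algorithm sees is at most $Q/k^2$. Fano's inequality [6, Section 2.10] bounds the probability of recovering a uniform $\theta$ by $(I+\log2)/(K'\log2)$. Since $K'\ge8$,

$$Q/k^2\ge(K'/4-1)\log2\ge K'/12.\qquad\square$$
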